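# An exponential speedup from random perturbations in wide Physics-Informed Broad Learning Systems for non-chaotic transition problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Physics-Informed Broad Learning System (PIBLS) reduces a nonlinear partial differential equation (PDE) to a least-squares problem in its output weights. Its trust-region solver is restarted from random perturbations, a device introduced to escape local minima. This article proves that the perturbations can give an exponential speedup where there is no local minimum to escape. We consider quadratic parabolic systems on $[0,T]$ whose initial state is a fixed, small, generic disturbance of a hyperbolic unstable steady state. The orbits leaving that state are assumed to settle on stable steady or periodic solutions. The analysis uses the integrated loss, an orthonormalized basis, exact arithmetic, and a sufficiently large width, which is not quantified. In this setting the loss has a single stationary point in the region visited by the solver. Started near the steady state, the unperturbed solver needs $e^{\Omega(T)}$ iterations. With perturbations of suitable inverse-polynomial size, it reaches tolerance $\mathrm{tol}$ in an expected $\mathrm{poly}(T)\log(1/\mathrm{tol})$ iterations. All assumptions are verified for two reaction–diffusion systems.

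## 1 Introduction

Physics-Informed Neural Networks (PINNs) solve a PDE by minimizing its residual [1]. Randomized architectures freeze the hidden layers and train only the output weights, so that a linear equation requires one linear least-squares solve [2]. PIBLS, introduced by Yu et al. [3], follows this approach with a basis of feature and enhancement nodes. Its authors report accuracy near machine precision and give a universal approximation theorem. Optimal and spectral approximation rates are now known for related random features [4, 5].

For a nonlinear equation, however, approximation theorems do not show that the solver finds good weights. PIBLS uses the NLSQ-perturb algorithm of Dong and Li [6] with a linearized initial guess. The algorithm runs a trust-region method, perturbs the best weights at random, runs the method again, and keeps the better result. Dong and Li found the perturbations crucial, especially in under-resolved and long-time simulations. Both papers attribute the benefit to escape from local minima, and neither proves a convergence bound.

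Several earlier works bear on this question. Global convergence is known for a function-space least-squares method for the Navier–Stokes equations [7] and for second-order PINN training in the overparameterized limit [8]. Rohrhofer et al. [9] observed that PINNs are drawn to unstable steady states. Gonzalez et al. [10] related the conditioning of trajectory residuals to Lyapunov exponents, and Jarre [11] proved that polygonal descent paths on the Chebyshev–Rosenbrock function need exponentially many segments. The idea that uphill moves help in curved valleys underlies nonmonotone methods [12, 13]. Random perturbations can also accelerate gradient descent exponentially near strict saddle points [14, 15], whereas the losses studied here have no saddle points in the relevant region.

In this paper, we analyze NLSQ-perturb for quadratic parabolic systems. We work with the integrated loss, an orthonormalized basis, exact arithmetic, and sufficiently wide networks. The contributions are as follows:

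- **Polynomial convergence with perturbations (Theorem 3, the main result).** Suppose that a small generic disturbance of a hyperbolic unstable state triggers a non-chaotic transition (Assumptions 1 and 2). From any guess of small loss, suitably small perturbations give convergence in polynomially many iterations in $T$. To our knowledge, this is the first complexity guarantee for NLSQ-perturb.

- **Exponential stagnation without perturbations (Theorem 2).** Started near the unstable state, the same algorithm with perturbation size zero needs more than $e^{\lambda T/5}$ iterations, where $\lambda$ is the smallest unstable growth rate. This requires only Assumption 1.

- **Local minima are not the cause (Theorem 1).** In any fixed ball around the solution, a sufficiently wide network has exactly one stationary point.

The unperturbed solver stalls in a curved valley whose floor is exponentially flat. Its linear model points the right way, but long steps fail the acceptance test. A perturbation raises the loss, so one long step is accepted. We prove that this step moves down the valley and that later steps preserve the progress.

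## 2 Methodology

This section defines the trial space, the loss, and the solver.

### 2.1 The PIBLS structure

For a space-time input $\boldsymbol x$, the feature nodes are $z_i=\tanh(\boldsymbol x\cdot\boldsymbol w_i+\beta_i)$ and the enhancement nodes are $\tanh(\boldsymbol z\cdot\boldsymbol w'_j+\beta'_j)$. Their parameters are independent, uniform on $[-R_m,R_m]$, and frozen. Each component of the solution is a linear combination of the nodes. We write $V$ for the resulting trial space and $N=\dim V$.

The analysis uses only that the orthogonal projections $P_V$ converge strongly to the identity, in the space $X$ defined below, as the width grows. Section 4 verifies this almost surely for PIBLS in the examples.

### 2.2 Physics-informed least-squares formulation

Let $A$ be a positive definite self-adjoint operator with compact resolvent on a real Hilbert space $(H,|\cdot|)$. Let $H_\theta$ be the associated scale, with norms $|v|_\theta=|A^{\theta/2}v|$. Residuals take values in a Hilbert space $R$, which may include boundary residuals. They enter the equation through a bounded injective map $G:R\to H_{-1}$ whose range contains $H$. We consider

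$$u'+Au+GB(u,u)=Gf,\qquad u(0)=u_0,\qquad 0\le t\le T,\tag{1}$$

where $f\in R$ and $B:H_{1/4}\times H_{1/4}\to R$ is bounded, symmetric, and bilinear.

For $I=[a,b]$, put $Y_I=H\times L^2(I;R)$, with elements $h=(h_0,h_1)$. Let $X_I$ consist of the weak solutions of $v'+Av=Gh_1$, $v(a)=h_0$. Define $\mathcal Dv=h$ and $\|v\|_I=\|h\|$, so that $\mathcal D:X_I\to Y_I$ is unitary. We omit $I$ when it is $[0,T]$ or is clear from the context. With $Q(v,w)=(0,B(v,w))$, the residual and the loss are

$$F(v)=\mathcal Dv+Q(v,v)-(u_0,f),\qquad \mathcal L(v)=\|F(v)\|^2 .$$

The Jacobian is $J(v)=\mathcal D+2Q(v,\cdot)$. We put $g(v)=J(v)^*F(v)=\frac12\nabla\mathcal L(v)$ and $g_V=P_Vg$. Since $F$ is quadratic,

$$F(v+s)=F(v)+J(v)s+Q(s,s),\qquad F(v)-F(w)=J\big(\tfrac{v+w}2\big)(v-w).\tag{2}$$

### 2.3 Solution of nonlinear PDEs

Fix an orthonormal basis of $V\subset X$. This amounts to a QR factorization of the system matrix of the linear part of (1).

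The local solver $\mathrm{TR}_K(v)$ is the standard trust-region Gauss–Newton method [16]. It starts with radius $\Delta=1$ and performs $K$ *iterations* of the following form.

1. Let $s$ minimize $m_v(s)=\|F(v)+J(v)s\|^2$ over $s\in V$ with $\|s\|\le\Delta$. Put $\mathrm{pred}=\mathcal L(v)-m_v(s)$.
2. If $\mathcal L(v)-\mathcal L(v+s)\ge\frac14\mathrm{pred}$, accept the step: $v\leftarrow v+s$ and $\Delta\leftarrow\min(1,2\Delta)$. Otherwise set $\Delta\leftarrow\Delta/2$.

**Algorithm 1 (NLSQ-perturb [3, 6]).** The inputs are $u^{(0)}\in V$, $K$, $\delta$, and $\mathrm{tol}$. Set $u\leftarrow\mathrm{TR}_K(u^{(0)})$. While $\|F(u)\|>\mathrm{tol}$, perform the following *loop*.

1. Draw $\xi\in V$ with independent coordinates, uniform on $[-\delta/\sqrt N,\delta/\sqrt N]$. Thus $\|\xi\|\le\delta$.
2. Compute $v=\mathrm{TR}_K(u+\xi)$. If $\mathcal L(v)<\mathcal L(u)$, set $u\leftarrow v$.

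The linearized initialization of [3], obtained here by dropping $B$, is $u^{(0)}=P_V\mathcal D^{-1}(u_0,f)$.

## 3 Convergence of the nonlinear solver

We first exclude spurious stationary points. We then describe the valley created by an instability and analyze the perturbation loop inside it.

### 3.1 Absence of spurious stationary points

**Definition 1 (Gain).** The *gain* of $v$ on $I$ is the norm of $J(v)^{-1}:Y_I\to X_I$. It is at least one.

**Lemma 1 (Basic Estimates).** The following hold with constants independent of $I$.

(a) $\sup_I|v|^2+\int_I|v|_1^2\le C\|v\|_I^2$ and $\|Q(v,w)\|\le C\min(1,|I|^{1/4})\|v\|_I\|w\|_I$. The embedding $X_I\subset L^4(I;H_{1/4})$ is compact.

(b) Suppose $\|v\|_{I'}\le C_0$ on all subintervals of length at most one. Then $\|J(v)\|\le C$, and $v$ has gain at most $Ce^{C|I|}$. Here $C$ depends on $C_0$.

(c) Suppose $v$ has gain at most $\Gamma$. If $\|w-v\|_I\le c/\Gamma$, then $w$ has gain at most $2\Gamma$. If the initial values and residuals of $v,w$ differ in $Y_I$ by at most $\kappa\le c\Gamma^{-2}$, then $\|w-v\|_I\le2\Gamma\kappa$, and again $w$ has gain at most $2\Gamma$.

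*Proof.* The first bound is the energy estimate. Since $|v|_{1/4}\le|v|^{3/4}|v|_1^{1/4}$, it controls $v$ in $L^2(I;H_{1/4})\cap L^8(I;H_{1/4})$. Hölder's inequality and the Aubin–Lions lemma give the rest of (a).

For (b), the bound on $J$ follows from (a) and $\sum_j\|s\|^2_{[j,j+1]\cap I}\le C\|s\|_I^2$. On intervals of a small fixed length, $\|2Q(v,\cdot)\|\le\frac12$. Solving successively on these intervals bounds the gain.

The first claim in (c) follows from a Neumann series. For the second, (2) gives $\|w-v\|_{[a,t]}\le\Gamma(\kappa+C\|w-v\|^2_{[a,t]})$. The claim follows by continuity in $t$. ∎

**Lemma 2 (Wide Networks).** Fix $T$, a ball in $X$, and $\eta,\delta>0$. For all sufficiently wide networks and all $v\in V$ in the ball:

(a) $\|g(v)-g_V(v)\|\le\eta$.

(b) For each $\Delta\le1$, the trust-region step minimizes $m_v$ over $\{s\in X:\|s\|\le\Delta\}$ up to an error $\eta$.

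(c) $\|g_V(v+\xi)\|\ge\delta/4$ with probability at least $\frac12$.

*Proof.* The map $Q$ factors through the compact embedding of Lemma 1(a) in each argument. Hence $Q(v,s)$ and $Q(v,\cdot)^*h$ range over precompact sets for bounded $v,s,h$. Since $\mathcal D$ is unitary, $g(v)-v$ and $(J(v)^*J(v)-I)s$ lie in a fixed compact set $\mathcal K$. On this set $P_V\to I$ uniformly, which proves (a).

The minimizer over $X$ in (b) satisfies $(1+\theta)s=-g(v)-(J^*J-I)s$ for some $\theta\ge0$. Thus $\|s-P_Vs\|\to0$ uniformly, and $P_Vs$ is an admissible step.

For (c), write $\langle g(v+\xi),\xi\rangle=\|\xi\|^2+\langle v,\xi\rangle+\langle y,\xi\rangle$ with $y\in\mathcal K$. The first term tends to $\delta^2/3$ in probability. For every fixed $y$ we have $\mathbb E\langle y,\xi\rangle^2\le\delta^2\|y\|^2/N$. Using a finite net of $\mathcal K$, the other two terms tend to zero in probability, uniformly in $v$. Finally, $\xi\in V$ and $\|\xi\|\le\delta$. ∎

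**Lemma 3 (Trust-Region Steps).** Suppose $\|F\|,\|J\|\le C$ at the iterates. Then:

(a) $\mathrm{pred}\ge\|J(v)s\|^2$ and $\mathrm{pred}\ge c\|g_V\|\min(\Delta,\|g_V\|)$.

(b) Always $\Delta\ge c\|g_V\|$, and each accepted step lowers the loss by at least $c\|g_V\|^2$.

(c) An accepted step satisfies $\mathcal L(v+\theta s)\le\mathcal L(v)$ for $0\le\theta\le1$.

*Proof.* Optimality along $\theta s$ gives $\langle F+Js,Js\rangle\le0$, which is the first bound in (a). Comparison with a step along $-g_V$ gives the second.

Since $|\mathcal L(v+s)-m_v(s)|\le C\Delta^2$, every radius below $c_1\|g_V\|$ is accepted. An accepted step changes $g_V$ by at most $C\Delta$, while the radius doubles or becomes one. For small $c$, the inequality $\Delta\ge c\|g_V\|$ therefore survives both acceptance and rejection. Together with (a), this proves (b).

Part (c) follows from the convex combination

$$F(v+\theta s)=(1-\theta)F(v)+(\theta-\theta^2)\big(F(v)+J(v)s\big)+\theta^2F(v+s).\qquad∎$$

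The next theorem uses a compactness argument of the classical Galerkin type [17].

**Theorem 1 (Unique Stationary Point).** Fix $T$ and a closed ball in $X$ containing a solution $u^*$ of (1) in its interior. For all sufficiently wide networks, $\mathcal L|_V$ has exactly one stationary point in the ball. Its distance to $u^*$ is at most $C\operatorname{dist}(u^*,V)$, where $C$ depends on $T$ and the ball.

*Proof.* By Lemma 1(b), $J$ and $J^{-1}$ are bounded on the ball. Hence $\|g(v)\|$, $\|F(v)\|$, and $\|v-u^*\|$ are comparable there, by (2). Lemma 2(a) places every stationary point within $C\eta$ of $u^*$. The Hessian $2\|J(v)s\|^2+4\langle F(v),Q(s,s)\rangle$ is positive definite in a fixed smaller ball around $u^*$, so there is at most one such point. The minimizer over $V$ in that smaller ball lies within $C\operatorname{dist}(u^*,V)$ of $u^*$. It is therefore interior and stationary. ∎

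### 3.2 Exponential stagnation without perturbations

Let $\bar u\in H_1$ be a steady state of (1), with linearization $\Lambda=-A-2GB(\bar u,\cdot)$. An *outgoing orbit* is a nonconstant solution that tends to $\bar u$ as $t\to-\infty$.

**Assumption 1 (Instability).** The operator $\Lambda$ has no spectrum on the imaginary axis. Its unstable subspace $E$ has dimension $k\ge1$ and spectral projection $P$. Every outgoing orbit is global and bounded. The initial state is $u_0=\bar u+\varepsilon\varphi$, where $|\varphi|=1$ and $P\varphi\ne0$.

Let $\lambda$ be the smallest real part of an unstable eigenvalue. Fix $0<\mu\le\lambda/2$ such that $\|e^{t\Lambda}(I-P)\|\le Ce^{-2\mu t}$ for $t\ge0$. We use the weighted norms $\|v\|_{(\gamma)}=\|e^{-\gamma t}v\|$ on $X$ and $\|h\|_{(\gamma)}=\|(h_0,e^{-\gamma t}h_1)\|$ on $Y$. By bilinearity,

$$\|Q(v,w)\|_{(\gamma+\gamma')}\le C\|v\|_{(\gamma)}\|w\|_{(\gamma')}.$$

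Multiplication by a bounded Lipschitz function of $t$ is bounded on $X$, uniformly in $T$.

From now on, $c$ and $C$ depend only on the equation and on $\varphi$. We choose, in order, a small radius $\rho$, a small $\varepsilon$, a large $T$, and a large width. The constants in Lemmas 4–6 do not depend on $\rho$.

**Lemma 4 (Dichotomy and Curvature).** Work on $[0,\tau]$ with $1\le\tau\le T$, and let $\|v-\bar u\|\le3\rho$. For $h\in Y$ and $a\in E$, the problem

$$J(v)s+(b,0)=h,\qquad Ps(\tau)=a$$

has a unique solution $(s,b)=\mathcal S_v(h,a)\in X\times E$. It satisfies

$$\|s\|_{(\gamma)}+|b|\le C\big(\|h\|_{(\gamma)}+e^{-\gamma\tau}|a|\big),\qquad-\mu\le\gamma\le\lambda-\mu.\tag{3}$$

For $v=\bar u$, this also holds at $\gamma=\lambda$ with constant $CT^k$. Moreover,

$$\|J(v)s\|+\|Q(s,s)\|\ge c\qquad\text{whenever }\|s\|=1.\tag{4}$$

*Proof.* For $v=\bar u$, the equation is $s'=\Lambda s+Gh_1$ with $s(0)=h_0-b$. Solve its stable part forward from $(I-P)h_0$, and put

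$$Ps(t)=e^{(t-\tau)\Lambda}a-\int_t^\tau e^{(t-t')\Lambda}PGh_1(t')\,dt',\qquad b=Ph_0-Ps(0).$$

Here $P$ is bounded from $H_{-1}$ to $H_1$, and $\|e^{-t\Lambda}P\|\le C(1+t)^{k-1}e^{-\lambda t}$ for $t\ge0$. Young's inequality gives the stated bounds for $b$ and for $e^{-\gamma t}Ps$ in $L^2(H_1)$. The stable part obeys the same bounds, by the energy estimate on unit intervals and the discrete Young inequality. The equation then bounds the $X$-norm. Since $J(v)-J(\bar u)$ has norm $O(\rho)$ in every weighted norm, a Neumann series proves (3).

For (4), let $s^0=e^{(t-\tau)\Lambda}a$ with $a=Ps(\tau)$. By (3), $\|s-s^0\|\le C\|J(\bar u)s\|$ and $\|s^0\|\le C|a|$. Also

$$\|Q(s^0,s^0)\|^2\ge\int_{-1}^0\|B(e^{t\Lambda}a,e^{t\Lambda}a)\|_R^2\,dt\ge c|a|^4 .$$

Indeed, if the integral vanished for some $a\neq0$, its analytic integrand would vanish for all $t$. Then $\bar u+e^{t\Lambda}a$ would be an unbounded outgoing orbit. This proves (4) at $\bar u$, and hence at $v$ when $\rho$ is small. ∎

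If $s_w$ denotes the first component of $\mathcal S_w(h,a)$, uniqueness gives

$$\mathcal S_v(h,a)=\mathcal S_w(h,a)-\mathcal S_v\big(2Q(v-w,s_w),0\big).\tag{5}$$

We next construct the best function that suppresses the instability up to time $T$. Regarding $P$ as a map $H\to E$, define the positive definite operator on $E$

$$\Sigma=PP^*+\int_0^\infty(e^{-t\Lambda}PG)(e^{-t\Lambda}PG)^*\,dt .$$

**Lemma 5 (The False Solution).** Let $z$ minimize $\mathcal L$ over $\{v\in X:\|v-\bar u\|\le\rho,\ P(v(T)-\bar u)=0\}$. Put $\Psi=F(z)$, and let $\beta$ be the orthogonal projection of its initial component $\Psi_0$ onto $E$. Then:

(a) $\|z-\bar u\|_{(-\mu)}+\|\Psi\|_{(-\lambda/2)}\le C\varepsilon$.

(b) For $v=z$ and every $\tau$, estimate (3) holds at $\gamma=\lambda$ with constant $CT^k$.

(c) $\|\Psi\|_{(-\lambda)}\le C\varepsilon T^k$ and $\|g(z)\|\le CT^ke^{-\lambda T}$.

(d) $\beta=-\varepsilon\Sigma^{-1}P\varphi+O(\varepsilon^2)$. In particular, $\|\Psi\|\ge c\varepsilon$.

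*Proof.* The minimizer exists because $F$ is weakly sequentially continuous. Since $F(\bar u)=(-\varepsilon\varphi,0)$, we have $\|\Psi\|\le\varepsilon$. By (2),

$$(z-\bar u,0)=\mathcal S_{(z+\bar u)/2}\big(\Psi-F(\bar u),0\big).\tag{6}$$

Thus $\|z-\bar u\|\le C\varepsilon<\rho$. It follows that $\Psi\perp J(z)s$ whenever $Ps(T)=0$. Let $\Pi_vh$ be the second component of $\mathcal S_v(h,0)$ on $[0,T]$. Then

$$\langle\Psi,h\rangle=\langle\beta,\Pi_zh\rangle\qquad(h\in Y).\tag{7}$$

Duality and (3) bound $\|\Psi\|_{(-\lambda/2)}$. Applying (3) to (6) with $\gamma=-\mu$ completes (a).

For (b), use (5) with $v=z$ and $w=\bar u$. The correction term is controlled by (3) at $\gamma=\lambda-\mu$, because $\|Q(z-\bar u,s)\|_{(\lambda-\mu)}\le C\varepsilon\|s\|_{(\lambda)}$.

Now (7) and (b) give the first bound in (c). They also give the second, since $-\Pi_zJ(z)s$ is the second component of $\mathcal S_z(0,Ps(T))$.

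Finally, (5) and (7) give $\Psi=\Pi_{\bar u}^*\beta+O(\varepsilon^2)$. Applying $\Pi_{\bar u}$ to $\Psi=F(\bar u)+J(\bar u)(z-\bar u)+O(\varepsilon^2)$ gives $\Pi_{\bar u}\Psi=-\varepsilon P\varphi+O(\varepsilon^2)$. The formula in Lemma 4 shows that $\Pi_{\bar u}\Pi_{\bar u}^*\to\Sigma$ as $T\to\infty$, which proves (d). ∎

Put

$$\mathcal E(v)=\mathcal L(v)-\|\Psi\|^2,\qquad\omega(\sigma)=T^{2k+5}e^{-\lambda\sigma}.$$

**Lemma 6 (The Flat, Curved Valley).** Let $1\le\sigma\le T$. Suppose $\|v-\bar u\|_{[0,\sigma]}\le2\rho$, $\|v-\bar u\|\le T$, and $v$ has gain at most $\Gamma_0\le T^2$ on $[\sigma,T]$. When $\sigma=T$, take $\Gamma_0=1$. Write $d=F(v)-\Psi$ and $\omega=\omega(\sigma)$. Then:

(a) $|\langle\Psi,Q(s,s)\rangle|\le C\varepsilon\big(\|J(v)s\|^2+T^ke^{-\lambda\sigma}\|s\|^2\big)$ for all $s\in X$.

(b) $\big|\mathcal E(v)-\|d\|^2\big|\le\frac12\|d\|^2+\omega$.

(c) $\|v-z\|_{[0,\tau]}\le C(\|d\|+e^{-\lambda(\sigma-\tau)/2})$ for $\tau\le\sigma$.

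(d) $\|d\|^2\le C\Gamma_0^2\|g(v)\|^2+\omega$.

(e) Every accepted step $s$ from $v$ satisfies $\min(\|s\|,\rho)\le C\Gamma_0(\mathcal E(v)+\omega)^{1/4}$.

*Proof.* **Localization.** On $[0,\sigma]$, write $s=s_1+s_2$, where $s_1$ and $s_2$ are the first components of $\mathcal S_v(J(v)s,0)$ and $\mathcal S_v(0,Ps(\sigma))$. By (3),

$$\|s_1\|\le C\|J(v)s\|,\qquad\|s_2\|_{(\lambda/2)}\le Ce^{-\lambda\sigma/2}|s(\sigma)|.\tag{8}$$

Pair $Q(s_1,s_1)$, $Q(s_1,s_2)$, and $Q(s_2,s_2)$ with $\Psi$ using the weights $0$, $\lambda/2$, and $\lambda$, respectively. The interval $[\sigma,T]$ contributes at most $Ce^{-\lambda\sigma}\|\Psi\|_{(-\lambda)}\|s\|^2$. Lemma 5 now gives (a).

**Flatness.** Put $w=v-z$, so that $d=J(\frac{v+z}2)w$. We have

$$\mathcal E(v)-\|d\|^2=2\langle\Psi,d\rangle=2\langle g(z),w\rangle+2\langle\Psi,Q(w,w)\rangle.$$

Lemma 5(c) and part (a) at the midpoint give (b). These arguments do not use the gain, and they remain valid with $3\rho,2T$ in place of $2\rho,T$.

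Applying (8) to $w$ at the midpoint gives (c). It also gives $\|w\|_{(\lambda/2)}\le C(\|d\|+e^{-\lambda\sigma/2})$ on $[0,\sigma]$.

**Gradient bound.** Let $(s,b)=\mathcal S_v(d,0)$ on $[0,\sigma]$. Continue $s$ forward so that $J(v)s+(b,0)=d$ on $[0,T]$. Then $\|s\|_{[0,\sigma]}\le C\|d\|$ and $\|s\|\le C\Gamma_0\|d\|$. Since $d=J(v)w-Q(w,w)$,

$$(s-w,b)=\mathcal S_v\big(-Q(w,w),-Pw(\sigma)\big).$$

Estimate (3) at $\gamma=\lambda/2$ yields $|b|\le C\rho\|d\|+Ce^{-\lambda\sigma/2}$. Next,

$$\langle g(v),s\rangle=\|d\|^2-\langle d_0,b\rangle+\langle g(z),s\rangle+2\langle\Psi,Q(w,s)\rangle .$$

Splitting the last term at time $\sigma$ bounds it by $C\varepsilon\|d\|^2+CT^3e^{-\lambda\sigma/2}\|d\|$. For small $\rho$ and $\varepsilon$ we obtain $\|d\|\le C\Gamma_0\|g(v)\|+CT^{k+2}e^{-\lambda\sigma/2}$, which proves (d).

**Step length.** Shorten $s$ to a vector $\tilde s$ of length $\min(\|s\|,\rho)$. By Lemma 3(c) and part (b),

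$$\|F(v+\theta\tilde s)-\Psi\|^2\le2(\mathcal E(v)+\omega),\qquad0\le\theta\le1.$$

Hence the coefficients $J(v)\tilde s$ and $Q(\tilde s,\tilde s)$ of this quadratic path have norm at most $C(\mathcal E(v)+\omega)^{1/2}$. By (4), $\|\tilde s\|_{[0,\sigma]}\le C(\mathcal E(v)+\omega)^{1/4}$. The gain bound extends this estimate to $[0,T]$ with a factor $C\Gamma_0$. ∎

**Theorem 2 (Exponential Stagnation).** Under Assumption 1, fix a sufficiently small $\varepsilon>0$. For all large $T$ and all sufficiently wide networks, run Algorithm 1 with $\delta=0$, any $K$, and any $u^{(0)}\in V$ satisfying $\|u^{(0)}-\bar u\|\le2\varepsilon$. During the first $e^{\lambda T/5}$ iterations, every iterate has loss at least $c\varepsilon^2$ and distance at least $\rho$ from any exact solution.

*Proof.* Let $v_j$ be the point reached after $j$ accepted steps, and put $\omega=\omega(T)$. While $\|v_j-\bar u\|\le\rho$, Lemma 6 applies with $\sigma=T$. Its parts (b) and (d), with Lemma 2(a), give

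$$\mathcal E(v_j)\le C\|g_V(v_j)\|^2+3\omega.$$

Lemma 3(b) therefore yields $\mathcal E(v_j)\le C(1-c)^j\varepsilon^2+3\omega$. Summing the step lengths from Lemma 6(e), we find

$$\|v_j-\bar u\|\le C\sqrt\varepsilon+Cj\omega^{1/4}.$$

This is less than $\rho$ for $j\le e^{\lambda T/5}$, which closes the induction. By Lemmas 5(d) and 6(b), the loss is at least $\|\Psi\|^2-\omega\ge c\varepsilon^2$ throughout the ball of radius $2\rho$ about $\bar u$. Both claims follow. ∎

### 3.3 Polynomial convergence with perturbations

Let $E_\lambda\subset E$ be spanned by the real and imaginary parts of the eigenvectors whose eigenvalues have real part $\lambda$.

**Assumption 2 (Non-Chaotic Transition and Generic Disturbance).** Every outgoing orbit converges to one of finitely many linearly stable steady states or periodic orbits. For a periodic orbit, this means that the multiplier $1$ is simple and all other multipliers lie in the open unit disk. In addition, $\Sigma^{-1}P\varphi$ is not orthogonal to $E_\lambda$.

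The last condition excludes only a proper closed subspace of disturbances. When $E=E_\lambda$, it reduces to $P\varphi\ne0$.

**Definition 2 (Exit Time).** Let $\sigma(u)$ be the largest $t\le T$ with $\|u-\bar u\|_{[0,t]}\le\rho$.

**Lemma 7 (Motion After the Exit).** There is a small $r_0>0$ such that the following hold whenever $\varepsilon\le r_0$ and $\|F(u)\|\le r_0$.

(a) $\|u\|_I\le C$ on every interval $I$ of length at most one.

(b) If $T$ is large and $\|g(u)\|\le T^{-4}$, then $u$ has gain at most $CT$ on $[\sigma(u),T]$.

*Proof.* **Near the attractors.** Let $\mathcal A$ be the union of the stable orbits. They are exponentially stable with asymptotic phase [18, Theorems 5.1.1 and 8.2.3]. That is, for some $r_1>0$, a solution $U$ starting at distance $r\le r_1$ from $\mathcal A$ satisfies $|U(t)-U_\infty(t)|\le Cre^{-ct}$ for a solution $U_\infty$ in $\mathcal A$. Parabolic smoothing transfers this statement from $H_{1/4}$ to $H$.

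The linearized propagators along $U_\infty$ are uniformly bounded. The unit-time propagators along $U$ differ from those along $U_\infty$ by a summable sequence, so their products are uniformly bounded too. Duhamel's formula shows that $U$ has gain at most $CT$.

Choose $r_2\ll r_1$ and a fixed time over which the distance to $\mathcal A$ is at least halved. Apply continuous dependence on successive intervals of this length. For small $r_0$, it shows that once $u$ is within $r_2$ of $\mathcal A$, it remains within $r_1$ and satisfies (a).

**Reaching the attractors.** We claim that, for small $r_0$, there is a time $t_1\in[\sigma,\sigma+C]$ with $\|u\|_{[\sigma,t_1]}\le C$ such that either $t_1=T$ or $\operatorname{dist}(u(t_1),\mathcal A)\le r_2$.

Otherwise there are counterexamples $u_n$ with $r_0=1/n$, $C=n$, and $\sigma_n<T_n$. Continuous dependence gives $\sigma_n\to\infty$. By (2) and (3), $|P(u_n(\sigma_n)-\bar u)|\ge c\rho$. By Lemma 1(a), a subsequence of $u_n(\sigma_n+\cdot)$ converges locally in $L^4(H_{1/4})$, and at almost every time, to a solution $U$ on $(-\infty,0]$. Continuous dependence upgrades this to convergence in $X_I$ on bounded intervals where the functions are defined, including positive times.

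The function $U-\bar u$ lies in $L^2(-\infty,0;H_1)$, has derivative in $L^2(-\infty,0;H_{-1})$, and is nonzero at time zero. Thus $U$ is an outgoing orbit, and it converges to $\mathcal A$. This contradiction proves the claim and (a).

**Backward continuation.** For $t\ge t_1$, let $\kappa(t)$ be the $L^2(t,T;R)$-norm of the equation residual of $u$. Suppose $\kappa(t)\le cT^{-2}$. Comparing $u$ with the exact solution starting from $u(t)$, Lemma 1(c) shows that $u$ has gain at most $CT$ on $[t,T]$.

Let $s$ vanish up to time $t$ and satisfy $J(u)s=F(u)$ afterwards. Then

$$\kappa(t)^2=\langle g(u),s\rangle\le CT\|g(u)\|\,\kappa(t),$$

so $\kappa(t)\le CT^{-3}$. Since $\kappa$ is continuous and $\kappa(T)=0$, this improved bound holds down to $t_1$. Lemma 1(b) covers $[\sigma,t_1]$. ∎

Part (a), applied on shorter horizons, also shows that the exact solution $u^*$ exists on $[0,T]$.

We now fix the scales, all of which are powers of $T$. Put $t_*=(4k+4)\lambda^{-1}\log T$. By Lemmas 1(b) and 7, there is $\Gamma\ge T^{2k+5}$ such that every $u$ in Lemma 7(b) with $\sigma(u)\ge t_*$ has gain at most $\Gamma/T$ on $[\sigma(u)-t_*,T]$. Put $\varrho=\Gamma^{-17}$.

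Call such a function $u$ *late* if $\omega(\sigma(u))\le\varrho^{12}$, and call every other $u$ in Lemma 7(b) *early*. An early function has $\sigma(u)\le C\log T$. Its gain on $[0,T]$ is therefore bounded by a power $\Gamma_1\ge\Gamma$ of $T$. Define $\alpha_0$ by

$$T^{\alpha_0}=\Gamma_1^4\varrho^{-7}.$$

For a fixed $\alpha\ge\alpha_0$, we use the parameters

$$\delta=T^{-\alpha},\qquad0<\mathrm{tol}\le T^{-\alpha_0},\qquad K=\lceil T^{\alpha_0}\log(1/\mathrm{tol})\rceil.\tag{9}$$

The width is chosen so that Lemma 2 holds on $\{\|v\|\le T\}$ with $\eta=e^{-T^2}\mathrm{tol}$.

**Lemma 8 (The Downhill Direction).** Let $u$ be late, with $\|g(u)\|\le2T\delta$. Put $\tau=\sigma(u)-t_*$, $\ell s=Ps(\tau)$, and $\mathcal B=\{v\in X:\|v-u\|\le\varrho\}$. For $a\in E$ with $|a|\le\varrho^2$, define the valley floor

$$\Phi(a)=\min\{\mathcal E(v):v\in\mathcal B,\ \ell(v-u)=a\}.$$

There are a unit vector $\nu\in E$ and a number $Z\ge T^{-1}e^{-\lambda\tau}$ with the following properties.

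(a) $\Phi(a)\le\Phi(0)-2Z\langle\nu,a\rangle+2\Gamma^{-2}Z|a|$ and $|\Phi(0)|\le\Gamma^2Z$.

(b) If $v\in\mathcal B$ and $\ell(v-u)=a$, then $\mathcal E(v)-\Phi(a)\le C\Gamma^2\|g(v)\|^2$.

(c) The trust-region step $s$ of radius $\Delta\le1$ at $v\in\mathcal B\cap V$ satisfies

$$\langle\nu,\ell s\rangle\ge\frac{\Delta}{4\Gamma}-C\Gamma^2\|g(v)\|-\frac\eta Z.$$

(d) If also $\|g_V(v)\|\ge\delta/4$ and $\Delta\le2\Gamma^8\delta$, this step is accepted.

*Proof.* **Local bounds.** Lateness implies $\tau\ge1$. Lemma 6 applies throughout $\mathcal B$, with $\sigma=\sigma(u)$ and $\Gamma_0=CT$. Parts (c) and (d) of that lemma, applied at $u$, show that every $v\in\mathcal B$ satisfies

$$\|F(v)-\Psi\|+\|g(v)\|\le C\varrho,\qquad\|v-z\|_{[0,\tau]}\le T^{-2k-1}.\tag{10}$$

Part (a) then gives

$$|\langle F(v),Q(s,s)\rangle|\le C\varepsilon\|J(v)s\|^2+C\varrho\|s\|^2.\tag{11}$$

By (3) on $[0,\tau]$ and the gain bound on $[\tau,T]$,

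$$\|s\|\le\Gamma\big(\|J(v)s\|+|\ell s|\big).\tag{12}$$

Write $(n_v(a),b_v(a))=\mathcal S_v(0,a)$ on $[0,\tau]$, and continue $n_v(a)$ by the homogeneous linearized equation. The same two bounds give $\|n_v(a)\|\le\Gamma|a|$. Lemma 5(b), (10), and (5) give, for $v,v'\in\mathcal B\cup\{z\}$,

$$|b_v(a)|\le CT^ke^{-\lambda\tau}|a|,\qquad|b_v(a)-b_{v'}(a)|\le CT^{2k}\|v-v'\|_{[0,\tau]}\,e^{-\lambda\tau}|a|.\tag{13}$$

**The slope.** By (12), the subspace $J(v)\ker\ell$ is closed. Decompose

$$F(v)=F_\perp(v)+J(v)y(v),\qquad\ell y(v)=0,\qquad F_\perp(v)\perp J(v)\ker\ell.$$

From $\|Jy\|^2=\langle g,y\rangle$ and (12), we obtain $\|Jy\|\le\Gamma\|g\|$ and $\|y\|\le\Gamma^2\|g\|$. In particular, $\|F_\perp(v)-\Psi\|\le C\Gamma\varrho$.

There is a vector $\zeta(v)\in E$ such that $\langle F_\perp(v),J(v)s\rangle=\langle\zeta(v),\ell s\rangle$ for all $s$. Taking $s=n_v(a)$ gives

$$\langle\zeta(v),a\rangle=-\langle F_\perp(v)_0,b_v(a)\rangle.\tag{14}$$

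By Assumption 2 and Lemma 5(d), some unit vector $e_*\in E_\lambda$ has $|\langle\Psi_0,e_*\rangle|\ge c\varepsilon$. Take $a=e^{\tau\Lambda}e_*$. Then $\mathcal S_{\bar u}(0,a)=(e^{t\Lambda}e_*,-e_*)$. Since $|e^{t\Lambda}e_*|_1\le Ce^{\lambda t}$, Lemma 5(a) gives

$$\|Q(z-\bar u,e^{t\Lambda}e_*)\|_{(\lambda-\mu)}\le C\varepsilon.$$

Hence $b_z(a)=-e_*+O(\varepsilon)$ by (5), and $b_u(a)=-e_*+O(\varepsilon+T^{-1})$ by (10) and (13). Equation (14) now yields $|\langle\zeta(u),a\rangle|\ge c\varepsilon$.

Set $Z=|\zeta(u)|$ and $\nu=-\zeta(u)/Z$. Then $Z\ge c\varepsilon e^{-\lambda\tau}\ge T^{-1}e^{-\lambda\tau}$. By (13) and (14), for all $v\in\mathcal B$,

$$|\zeta(v)|\le CT^ke^{-\lambda\tau},\qquad|\zeta(v)+Z\nu|\le CT^{2k}\Gamma\varrho\,e^{-\lambda\tau}\le\Gamma^{-2}Z.\tag{15}$$

Thus the slope has an almost constant direction on $\mathcal B$, although its size may be exponentially small.

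**The floor.** By (11) and (12), the Hessian of $\mathcal L$ on $\ker\ell$ is at least $\Gamma^{-2}$ throughout $\mathcal B$. This proves (b). It also shows that the minimizer $\hat v(a)$ defining $\Phi(a)$ lies within $C\Gamma^3\varrho^2$ of $u+n_u(a)$, and so in the interior of $\mathcal B$.

Consequently $y(\hat v(a))=0$ and $g(\hat v(a))=\ell^*\zeta(\hat v(a))$. The implicit function theorem gives $\nabla\Phi(a)=2\zeta(\hat v(a))$. The first bound in (a) follows from (15). Lemma 6(b,d) at $\hat v(0)$ gives the second:

$$|\Phi(0)|\le CT^{2k+2}e^{-2\lambda\tau}+3\omega(\sigma)\le\Gamma^2Z.$$

**Direction of a step.** The model has the exact form

$$m_v(s)=\|F_\perp(v)\|^2+2\langle\zeta(v),\ell s\rangle+\|J(v)(y(v)+s)\|^2.$$

If $\Delta\ge2\|y(v)\|$, compare $s$ with $-y(v)+\frac{\Delta}{2\Gamma}n_v(\nu)$, which has norm at most $\Delta$. Lemma 2(b), (13), and (15) give

$$2\langle\zeta(v),\ell s\rangle\le\frac\Delta\Gamma\langle\zeta(v),\nu\rangle+\frac{\Delta^2}{4\Gamma^2}|b_v(\nu)|^2+\eta\le-\frac{3\Delta Z}{4\Gamma}+\eta.$$

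Using (15) again and $|\ell s|\le C\Delta$ proves (c). If $\Delta<2\|y(v)\|$, then $\Delta\le2\Gamma^2\|g(v)\|$, and (c) follows directly from $|\ell s|\le C\Delta$.

**Acceptance.** In the situation of (d) we have $\Delta^2\le\varrho$. By (11) and Lemma 3(a),

$$\mathcal L(v+s)-m_v(s)=2\langle F+Js,Q(s,s)\rangle+\|Q(s,s)\|^2\le\tfrac12\mathrm{pred}+C\varrho\Delta^2.$$

Moreover, $\mathrm{pred}\ge c\delta\min(\Delta,\delta)$. Since $\varrho=\Gamma^{-17}$ and $\Delta\le2\Gamma^8\delta$, the last term is at most $\frac14\mathrm{pred}$. The step is therefore accepted. ∎

**Lemma 9 (Progress in One Loop).** Suppose a loop starts from $u\in V$ with $\|F(u)\|\le r_0/2$, and that $\|g_V(u+\xi)\|\ge\delta/4$. With the parameters (9), the point $u^+=\mathrm{TR}_K(u+\xi)$ satisfies either $\|F(u^+)\|\le\mathrm{tol}$ or

$$\mathcal E(u^+)\le\mathcal E(u)-\delta^2\big(|\mathcal E(u)|+e^{-\lambda T}\big).\tag{16}$$

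*Proof.* Assume that the tolerance is not reached. Let $v_0=u+\xi$, and let $v_j$ be the point after $j$ accepted steps. All these points have residual norm at most $r_0$, so Lemmas 7(a) and 1(b) apply to them. In particular, $\|g_V(v_j)\|\ge e^{-CT}\mathrm{tol}$.

By Lemma 3(b), rejections outnumber acceptances by at most $C(T+\log(1/\mathrm{tol}))$. Hence at least $K/3$ steps are accepted. Put $K_0=\lceil\Gamma^3\rceil$, so that $K_0+1\le K/3$.

**Large gradient.** We have $\mathcal L(v_0)\le\mathcal L(u)+2\delta\|g(v_0)\|+C\delta^2$. Suppose $\|g(v_j)\|\ge T\delta$ for some $j\le K_0$, and take the first such $j$. Then $\|g(v_0)\|\le\|g(v_j)\|$, and the next accepted step lowers the loss by $c\|g(v_j)\|^2$. Thus $\mathcal L(u^+)\le\mathcal L(u)-\delta^2$, which implies (16).

We may therefore assume that $\|g(v_j)\|\le T\delta$ for all $j\le K_0$. Then $\|g(u)\|\le2T\delta$, so $u$ is either early or late.

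**Early exit.** Here $\|F(u)\|\le2T\Gamma_1\delta$, and hence $\|F(v_j)\|\le3T\Gamma_1\delta$ for every $j$. By Lemma 1(c), each $v_j$ has gain at most $2\Gamma_1$. Every accepted step therefore multiplies the loss by at most $1-c\Gamma_1^{-2}$. The tolerance is reached within $K/3$ such steps, contrary to our assumption.

**Late exit.** Lemma 6(b,d) gives $\mathcal E(v_0)+\omega(\sigma(u))\le C\varrho^{12}$. By Lemma 6(e) and induction, the first $K_0$ accepted steps have length at most $CT\varrho^3$. Thus, for $j\le K_0$, we have $v_j\in\mathcal B$, and $a_j=\ell(v_j-u)$ satisfies $|a_j|\le\varrho^2$.

Let $S_j$ be the sum of the radii used in the first $j$ accepted steps. Lemma 8(d) gives $S_j\ge S_1\ge\Gamma^8\delta$. Summing Lemma 8(c), we obtain for $1\le j\le K_0$

$$\langle\nu,a_j\rangle\ge\frac{S_j}{4\Gamma}-\Gamma^6\delta\ge\frac{S_j}{5\Gamma},\qquad|a_j|\le CS_j .$$

By Lemma 8(a), the floor values at all these points satisfy

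$$\Phi(a_j)\le\Phi_*:=\Phi(0)-2\Gamma^6\delta Z.$$

Lemmas 8(b), 3(b), and 2(a) now give

$$\mathcal E(v_{j+1})-\Phi_*\le(1-c\Gamma^{-2})\big(\mathcal E(v_j)-\Phi_*\big)+C\eta^2.$$

After $K_0$ steps the excess over $\Phi_*$ is at most $Ce^{-c\Gamma}+C\Gamma^2\eta^2\le\Gamma^6\delta Z$. Since $|\Phi(0)|+e^{-\lambda T}\le2\Gamma^2Z$, it follows that

$$\mathcal E(u^+)\le\Phi(0)-\Gamma^6\delta Z\le\Phi(0)-\delta^2\big(|\Phi(0)|+e^{-\lambda T}\big).$$

Finally, $\Phi(0)\le\mathcal E(u)$ and the function $x\mapsto x-\delta^2|x|$ is increasing. This proves (16). ∎

**Theorem 3 (Polynomial Convergence of NLSQ-perturb).** Under Assumptions 1 and 2, fix a sufficiently small $\varepsilon>0$ and any $\alpha\ge\alpha_0$. Let $T$ be large, choose the parameters as in (9), and let the network be sufficiently wide, depending on $T$ and $\mathrm{tol}$. Start Algorithm 1 from any $u^{(0)}\in V$ with $\|F(u^{(0)})\|\le r_0/2$. This includes every starting point of Theorem 2.

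Then the algorithm stops almost surely, and its expected total number of trust-region iterations is at most

$$C\,T^{3\alpha+1}\log(1/\mathrm{tol}).$$

Its output satisfies $\|F(u)\|\le\mathrm{tol}$ and $\|u-u^*\|\le T^{\alpha_0}\mathrm{tol}$. The constants $C$, $r_0$, and $\alpha_0$ do not depend on $T$, $\mathrm{tol}$, or the width.

*Proof.* The loss of the stored point never increases, so its residual norm remains at most $r_0/2$. Call a loop *good* if $\|g_V(u+\xi)\|\ge\delta/4$. By Lemma 2(c), each loop is good with conditional probability at least $\frac12$.

By Lemma 9, a good loop either terminates the algorithm or gives (16). While $\mathcal E\ge0$, it multiplies $\mathcal E+e^{-\lambda T}$ by at most $1-\delta^2$. Once $\mathcal E<0$, it multiplies $|\mathcal E|+e^{-\lambda T}$ by at least $1+\delta^2$. Since $|\mathcal E|\le1$, each phase contains at most $CT\delta^{-2}$ good loops. The expected number of loops is therefore at most $CT^{2\alpha+1}$, and each uses $K$ iterations.

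The exact solution is early, since otherwise (10) would contradict $\|\Psi\|\ge c\varepsilon$. Its gain is thus at most $\Gamma_1$. Lemma 1(c) gives $\|u-u^*\|\le2\Gamma_1\mathrm{tol}$. ∎

By Lemma 7(a), all iterates lie in a ball of radius $C\sqrt T$. Theorem 1 applies to this ball, so the gap between Theorems 2 and 3 occurs in a region with a single stationary point.

## 4 Results

We now check the assumptions for specific equations. In each case $B(\bar u,\bar u)=0$, so $\|\mathcal D^{-1}(u_0,f)-\bar u\|=\varepsilon$. For wide networks, the linearized initialization therefore lies within $2\varepsilon$ of $\bar u$.

### 4.1 Transition to a steady state

Consider the following diffusive version of Burgers' model of transition [19]:

$$p_t=p_{xx}-p-q^2+2,\qquad q_t=q_{xx}-q+pq,\qquad0<x<1,$$

with homogeneous Neumann conditions. For each component, take $H=L^2(0,1)$, $A=1-\partial_x^2$, and $R=L^2(0,1)\times\mathbb R^2$. The map $G$ adds the two boundary residuals as point masses at the endpoints. The embedding $H^{1/4}\subset L^4$ bounds $B$. The loss is then the usual sum of the squared $L^2$ residuals of the equation, the boundary conditions, and the initial condition.

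The PIBLS spaces have the required density. Almost surely, the feature parameters are dense in their cube. The closed span of the feature nodes in $C^3$ therefore contains

$$\partial_{\boldsymbol w}^{\,\boldsymbol j}\tanh(\boldsymbol x\cdot\boldsymbol w+\beta)\big|_{\boldsymbol w=0}=\boldsymbol x^{\boldsymbol j}\tanh^{(|\boldsymbol j|)}(\beta),$$

and hence all polynomials. Smooth functions are dense in $X$, because smooth compactly supported data are dense in $Y$ and produce smooth solutions. Enhancement nodes only enlarge $V$.

At $\bar u=(2,0)$, the eigenvalues are $-1-j^2\pi^2$ and $1-j^2\pi^2$ for $j\ge0$. Thus $k=1$ and $\lambda=1$. The unstable manifold coincides with that of the spatially constant system. Along its nonconstant orbits,

$$\frac d{dt}\Big(\tfrac12(p-1)^2+\tfrac12q^2-\log|q|\Big)=-(p-1)^2 .$$

By LaSalle's principle, they converge to $(1,\pm1)$. There the reaction Jacobian has trace $-1$ and determinant $2$, and diffusion shifts its eigenvalues by $-j^2\pi^2$.

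Both assumptions therefore hold whenever the disturbance of $q$ has nonzero mean. For a small disturbance and the linearized initialization, the unperturbed solver needs more than $e^{T/5}$ iterations, while NLSQ-perturb needs polynomially many.

### 4.2 Transition to an oscillation

Let $q$ be complex-valued, regarded as two real components, and consider

$$p_t=p_{xx}-p-|q|^2+2,\qquad q_t=q_{xx}-q+(1+i)pq$$

with the same boundary conditions. The unstable eigenvalues at $(2,0)$ are $1\pm2i$, so $k=2$ and $E=E_\lambda$. The outgoing orbits are again spatially constant, and $(p,|q|)$ obeys the system of Section 4.1. They converge to the periodic orbit $p=1$, $q=e^{it}$.

In the rotating frame, the exponents of this orbit are the stable ones found above, together with $-j^2\pi^2$ for $j\ge0$. The orbit is therefore linearly stable. The same separation holds whenever the disturbance of $q$ is small and has nonzero mean.

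### 4.3 Navier–Stokes equations

On a two-dimensional torus, let $H$ and $R$ be the mean-zero divergence-free fields in $H^1$ and $L^2$, respectively. Let $A$ be the Stokes operator, $G$ the identity, and $B$ the symmetrized, Leray-projected advection term. The map $B$ is bounded because $H_{1/4}\subset H^{5/4}\subset L^\infty$. Here the initial residual is measured in $H^1$. Dense trial spaces are obtained by giving PIBLS periodic inputs and using its output as a stream function.

All orbits are bounded in forward time, and Kolmogorov flow satisfies $B(\bar u,\bar u)=0$. Theorem 2 therefore applies from the Stokes initialization whenever this flow is unstable and hyperbolic. Theorem 3 applies in any invariant symmetry class in which Assumption 2 holds. We have not verified that assumption for this equation.

## 5 Conclusion

This article proved that, for non-chaotic transitions from an unstable steady state, the perturbation loop of a sufficiently wide PIBLS reduces the iteration count from exponential to polynomial in the time horizon. The loss has no spurious stationary point in the relevant region. The perturbations help because they allow the trust-region solver to accept long steps along a curved, exponentially flat valley.

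The bounds count iterations of the global space-time solver. They do not bound the required width or give an advantage over time marching, and the polynomial exponent is not optimized. The proof uses an orthonormalized basis and the integrated loss, and it requires loss differences of size $e^{-\lambda T}/\mathrm{poly}(T)$ to be resolved. Quantitative width and collocation requirements, and the behavior of the algorithm on chaotic transitions, remain open.
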